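# An Exact Converse for Structured Convolution Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Appuswamy et al. showed that kernels generated by two commuting permutations can be mapped to a neuromorphic core with four input types. They proved a converse for single-channel kernels with four distinct entries and no zeros. We prove the converse for zero-free $l\times l\times m$ kernels, $l\ge3$, with any number of distinct entries and any number of channels. It holds for inputs of side at least $l+3$, which is optimal for $l\ge5$. When zeros are allowed, we show that no computable characterization exists: it is undecidable whether a $\{-1,0,1\}$-valued kernel with a fixed number of channels can be mapped at every input size.

## 1 Introduction

Low-power neuromorphic chips store weights indirectly. On TrueNorth [2], each input line carries one of four types, and each neuron holds one strength per type. Since all neurons on a core share the types, only some convolutions can be placed directly on its crossbar.

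Appuswamy et al. [1, Theorem 3.1] identified a family that always can be, the *symmetric kernels*. Under their standing assumption $n\ge 2l$ on the input side $n$, they also showed that a representable $l\times l$ kernel is symmetric if it has no zeros and at least four distinct entries. We know of no later improvement. Their proof inverts the strength functions, which requires four distinct weights. It therefore gives no converse for the binary and ternary kernels of low-precision networks, and it does not treat several channels.

In this work, we determine what happens to each of the two hypotheses. The assumption of four distinct entries can be removed, also for several channels. The assumption of no zeros cannot be removed, and without it representability at all sizes is undecidable.

The positive result combines the stabilization argument of Morse and Hedlund [3], Dilworth's theorem [4], and the cycle covers used for shortest superstrings [5]. For a single word, our one-dimensional lemma is closely related to the critical factorization theorem [6, Chapter 8]. The closest precedents for the negative result are the undecidability of colouring doubly periodic graphs [7] and of periodic satisfiability [8]. There, different sites in a period cell may obey different constraints. A kernel imposes the same constraints at every site, so our construction has to force the period cell to appear.

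Section 2 describes the weight representation. Section 3 states the converse and Section 4 treats kernels with zeros. Section 5 compares the results with [1], and Section 6 concludes. The proofs are in the appendix.

## 2 Convolution on a neuromorphic core

Write $[t]=\{0,\dots,t-1\}$. An $l\times l\times m$ kernel $K$ consists of channels $K_1,\dots,K_m:[l]^2\to\{-255,\dots,255\}$. For $n\ge l$, put $N=n-l+1$. The convolution matrix $W_n(K)$ has a row for each $(x,k)\in[n]^2\times\{1,\dots,m\}$ and a column for each $p\in[N]^2$. Its entry is $K_k(x-p)$ if $x-p\in[l]^2$, and $0$ otherwise.

We call $K$ *$n$-representable* if
$$W_n(K)_{(x,k),p}=s_p\big(g(x,k)\big)\,C_{(x,k),p}\tag{1}$$
for some type vector $g$ with values in $\{1,2,3,4\}$, strength functions $s_p:\{1,2,3,4\}\to\{-255,\dots,255\}$, and binary matrix $C$. A physical core has at most 256 inputs. We do not impose this limit.

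## 3 Symmetric kernels

Following [1], $K$ is *symmetric* if
$$K_k(i,j)=B_k(i,j)\,f\big(\sigma_1^i\sigma_2^j\rho_k\big)\tag{2}$$
for commuting permutations $\sigma_1,\sigma_2$ of the four types, seeds $\rho_k$, a strength function $f$, and binary masks $B_k$.

We use a reformulation of the row colouring in [1, Example 3]. The *placement* of an array $A$ at $x\in\mathbb Z^2$ is the partial function $p\mapsto A(p-x)$, restricted to its nonzero values. A function *matches* a placement if they agree wherever both are defined. A *cover* of a family of arrays on $\Omega\subseteq\mathbb Z^2$ is a list of functions on $\Omega$ such that every placement of every array is matched by one of them.

*Fact 1.* $K$ is $n$-representable if and only if its channels have a cover by four functions on an $N\times N$ square.

Indeed, a suitable $C$ exists exactly when $s_p(g(x,k))=K_k(x-p)$ whenever the right side is nonzero. With $\varphi_\gamma(-p)=s_p(\gamma)$, this says that $\varphi_{g(x,k)}$ matches the placement of $K_k$ at $-x$. All other placements miss the square $-[N]^2$.

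**Theorem 3.1.** *Let $K$ be an $l\times l\times m$ kernel without zeros, with $m=1$ if $l=2$. Let $n\ge l+3$. The following are equivalent:*

1. *$K$ is $n$-representable;*
2. *$K$ is symmetric;*
3. *$K$ is representable at every input size.*

In particular, the theorem characterizes the representable $\{-1,1\}$-valued $3\times3\times m$ kernels for all $n\ge6$. For large kernels it extends to any number of types.

**Theorem 3.2.** *Allow $q\ge2$ types in (1) and (2). The same equivalence holds for all zero-free $l\times l\times m$ kernels with $l\ge2q-1$ and $n\ge l+q-1$.*

The next two examples show that the bound on $n$ is optimal and that zeros must be excluded.

**Example 1.** Let $l>q$, and let $K(i,j)$ be $-1$ for $i=0$ and $1$ otherwise. On $[q-1]^2$, take the constant function $1$ and the $q-1$ functions equal to $-1$ on one line $i=s$ and to $1$ elsewhere. They form a cover, so $K$ is $(l+q-2)$-representable with $q$ types. It is not symmetric, since (2) would give $K(r,0)=K(0,0)$ for some $1\le r\le q$.

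**Example 2.** Let
$$K=\begin{bmatrix}1&0&-1\\0&0&-1\\-1&-1&-1\end{bmatrix}.$$
Colour $(i,j)$ by $(\lfloor i/2\rfloor,\lfloor j/2\rfloor)\bmod2$. The four functions equal to $1$ on one colour and $-1$ elsewhere cover $K$ on $\mathbb Z^2$. So $K$ is representable at every size.

If $K$ were symmetric, the orbit of its seed would be a quotient of $\mathbb Z^2$ of order at most four in which $(2,0),(0,2),(2,2),(2,1)$ are nonzero. In a group of order $1$, $2$ or $4$, the first three cannot all be nonzero. In $\mathbb Z_3$ they force $(1,0)=(0,1)$, and then $(2,1)=0$.

## 4 Sparse kernels

One might hope to enlarge the family (2) until it includes all such examples. The following theorem rules out any decidable enlargement.

**Theorem 4.1.** *There is a constant $m_0$ such that, with four types, the following hold.*

1. *No algorithm decides whether a given $\{-1,0,1\}$-valued $l\times l\times m_0$ kernel is representable at every input size.*
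2. *Some such kernel is representable on the infinite input $\mathbb Z^2$, but only by type vectors with no nonzero period.*

### 4.1 Colourings

Let $S\subset\mathbb Z^2\setminus\{0\}$ be finite, and let $\mathcal Q$ be a finite family of four-point sets. Call $c:\mathbb Z^2\to\mathbb Z_4$ *legal* if $c(p)\ne c(p+s)$ for all $p\in\mathbb Z^2$ and $s\in S$, and no translate of a member of $\mathcal Q$ is *rainbow*, that is, receives all four colours.

Form a kernel with one channel equal to $1$ at the origin and $-1$ on $S$, and one channel equal to $-1$ on $Q$ for each $Q\in\mathcal Q$. All other entries are zero. Translate the channels into a common box.

*Fact 2.* This kernel is representable at every size if and only if a legal colouring exists.

By Fact 1 and compactness, the first condition means that there is a cover by four functions $\varphi_\gamma$ on $\mathbb Z^2$. Given a legal $c$, let $\varphi_\gamma$ be $1$ on colour $\gamma$ and $-1$ elsewhere. Conversely, let $c(p)$ index a function matching the first channel with its entry $1$ at $p$. Then $\varphi_{c(p)}$ is $1$ at $p$ and $-1$ on $p+S$, so $c(p+s)\ne c(p)$. A function equal to $-1$ on $p+Q$ names a colour missing from $p+Q$.

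### 4.2 Tilings

A *tiling problem* has symbols $1,\dots,T$ and finitely many rules $(i,i',u)$, where $u\in\mathbb Z^2$ and $u_1$ is odd. A solution is a map $\tau:\mathbb Z^2\to\{1,\dots,T\}$ such that $\tau(z)=i$ and $\tau(z+u)=i'$ never hold together for a rule. Wang tilings are a special case: take $(1,0)$ and $(1,1)$ as the horizontal and vertical steps.

### 4.3 Construction

Put $J=2T+2$. Let $F(j)=30j^2$ for $j\in[J]$, extended with period $J$. Set
$$\Delta=F(J-1),\qquad \beta=\Delta+1,\qquad M=20\beta,$$
$$P_j(z)=\big(z_1M-F(j)-1,\ z_2J+j\big)\qquad(j\in[J],\ z\in\mathbb Z^2).$$
Let $b_0=1$ and $b_k=\beta$ for $k\neq0$. The set $S$ consists of $s^*=(-M-\Delta,-1)$ and all $(x,k)$ with
$$|x|,|k|\le40M,\qquad \operatorname{dist}(x,4M\mathbb Z)\ge M+b_k.$$
Let
$$V=\{(4M,0),\ (0,\pm J),\ (\Delta,1),\ (\Delta,1\pm J),\ (\beta-F(T),T+1)\}.$$
The family $\mathcal Q$ has three kinds of members.

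- **(E)** For each $v\in V$, the set $\{(-M-10,1),\ 0,\ v,\ (M+10,0)\}$.
- **(H)** For $1\le i\le T$, the set $\{P_i(0,0),\ P_i(0,0)+(M/2,0),\ P_{T+i}(1,0),\ P_{i-1}(2,0)\}$.
- **(R)** For each rule $(i,i',u)$, the set
$$\{P_{T+i}(-2i,0),\ P_{T+i'}(u_1-2i',u_2),\ P_{J-1}(\alpha+2,0)-(M/2,0),\ P_{J-1}(\alpha+2,0)\}.$$
Here $\alpha\in[4]$ satisfies $\{-2i,\,u_1-2i'\}\equiv\{\alpha,\alpha+1\}\pmod4$. It exists because $u_1$ is odd.

Each point $P_j(z)$ will store one bit. The constraints $S$ and (E) create the grid of these points, (H) selects a symbol in each cell, and (R) enforces the rules.

**Proposition 4.2.** *A legal colouring exists if and only if the tiling problem has a solution. If some legal colouring has a nonzero period, then so does some solution.*

## 5 Results

The table compares the two converses.

| | Appuswamy et al. [1] | This work |
|---|---|---|
| Distinct entries | at least four | any number |
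| Channels | one | any number, if $l\neq2$ |
| Input side | $n\ge2l$ | $n\ge l+3$, optimal for $l\ge5$ |
| Types | four | four, or any $q\le(l+1)/2$ |
| Zeros allowed | no converse proved | converse false; undecidable with $m_0$ channels |

For the kernels of Theorem 3.1, one test at $n=l+3$ settles all input sizes. For sparse kernels, Theorem 4.1 shows that no computable function of $l$ can replace $l+3$.

Undecidability also holds for single-channel kernels with a fixed stride $d\ge\sqrt{m_0}$. Choose distinct $r_k\in[d]^2$ and put $K'(du+r_k)=K_k(u)$, with zeros elsewhere. The stride-$d$ matrix of $K'$ on an input of side $dn$ is $W_n(K)$ with extra zero rows.

## 6 Conclusions

For zero-free kernels of side at least three and $n\ge l+3$, restricting a network to symmetric kernels loses nothing that (1) can express. Sparse kernels form a richer class, which at unbounded input sizes has no algorithmic description. We have not settled the converse for $2\times2\times m$ kernels with $m\ge2$, or decidability for single-channel kernels with four types and stride one.

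## 7 Appendix

A *period* of an array $A$ is a vector $u$ with $A(p+u)=A(p)$ whenever both sides are defined. A *row* has fixed second coordinate. We use three classical facts.

- **Dilworth [4].** A finite partial order whose largest antichain has $r$ elements is a union of $r$ chains.
- **Fine–Wilf [9].** Sequences with periods $r,r'$ that agree at $r+r'-1$ consecutive positions are equal.
- **König [10].** A regular bipartite multigraph splits into perfect matchings.

*Remark 1.* If (2) holds, the functions $\varphi_\gamma(i,j)=f(\sigma_1^i\sigma_2^j\gamma)$ cover $K$ on $\mathbb Z^2$. This is the sufficiency argument of [1]. So only $1\Rightarrow2$ needs proof in Theorems 3.1 and 3.2.

For this it suffices to find a translation-invariant set of at most $q$ functions on $\mathbb Z^2$ that contains an extension of each channel. We then take $\sigma_1,\sigma_2$ to be the unit shifts and $f$ to be evaluation at the origin, adding fixed points if necessary.

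### 7.1 Words

Placements and covers of words are defined in the same way on $\mathbb Z$, with every letter counted as nonzero.

**Lemma 7.1.** *Suppose finitely many words of a common length $L$ have a cover by $q$ functions on $[q]$. Then there is a shift-invariant set of at most $q$ two-sided sequences such that each word occurs in one of them.*

*Proof.* Let $\nu_t$ be the least size of a cover on an interval of length $t$. If $\nu_1=1$, a constant sequence suffices. Otherwise $2\le\nu_1\le\dots\le\nu_q\le q$, so $\nu_t=\nu_{t+1}=:\nu$ for some $t<q$. We claim that $\nu_{t+2}=\nu$.

Let $I=[1,t]$. List the placements meeting $I$ in order of starting point, breaking ties arbitrarily. Write $a\prec b$ if $a$ is listed before $b$ and they agree on their overlap in $I$. This relation is transitive, because the middle of three equally long intervals contains the overlap of the outer two. Its chains are exactly the sets matched by one function on $I$. Dilworth's theorem therefore gives a set $\mathcal A$ of $\nu$ placements that disagree pairwise within $I$. Their domains are intervals meeting pairwise in $I$, so they share a point $z\in I$.

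Take covers of size $\nu$ on $[0,t]$ and on $[1,t+1]$. Label them $(\varphi_a)_{a\in\mathcal A}$ and $(\psi_a)_{a\in\mathcal A}$ so that $\varphi_a$ and $\psi_a$ match $a$. Let $\theta_a$ equal $\varphi_a$ on $[0,z]$ and $\psi_a$ on $[z,t+1]$.

Let a placement $b$ be matched by $\varphi_a$ and by $\psi_{a'}$. If $a=a'$, or if $b$ is undefined at $z$, then $\theta_a$ or $\theta_{a'}$ matches $b$. Otherwise $a$ and $a'$ disagree at some $y\in I$, where $b$ must be undefined. If $y>z$, the part of $b$ from $z$ onwards lies in $[z,y)$. There $\psi_a=a=\varphi_a$, so $\theta_a$ matches $b$. If $y<z$, then $\theta_{a'}$ matches $b$ in the same way. This proves the claim. By induction, every finite interval has a cover by $q$ functions.

Assume the words are distinct. Let $\delta(w,w')\le L$ be the least $d\ge1$ such that $w$ placed at $0$ agrees with $w'$ placed at $d$. Choose $H>qL$ and a cover by $q$ functions on $[H+L]$. Assign each placement starting in $[H]$ to a function matching it.

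The placements assigned to one function have distinct starting points. Draw an arc from the word of each to the word of the next, and from the last back to the first. These arcs have total $\delta$-cost at most $H+L$.

Over all functions, every word has indegree and outdegree $H$. By König's theorem the arcs split into $H$ permutations of the words. Their total cost is at most $q(H+L)<(q+1)H$, so one has cost at most $q$. Along each cycle of that permutation, repeatedly lay down the words at successive distances $\delta$. They are consistent by transitivity and leave no gaps. The resulting sequence has the cost of the cycle as a period. The shifts of these sequences form the required set. ∎

### 7.2 Kernels without zeros

Let $\Pi=\{(2,0),(0,2),(1,1),(1,-1)\}$.

**Lemma 7.2.** *Let $K$ be zero-free, with $l\ge3$ and a cover by four functions on $[4]^2$. If its channels have a common period in $\Pi$, then $K$ is symmetric.*

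*Proof.* Up to reflection and transposition, there are two cases.

*Period $(1,-1)$.* Write $K_k(i,j)=w_k(i+j)$. Restrict the cover to the path $(\lceil t/2\rceil,\lfloor t/2\rfloor)$, $t\in[4]$. The placement at $-(\lfloor s/2\rfloor,\lceil s/2\rceil)$ takes the value $w_k(t+s)$ at step $t$ whenever $0\le t+s\le2l-2$. This holds because the two kernel coordinates have sum $t+s$ and differ by at most one. So Lemma 7.1 applies to the words $w_k$. Send each resulting sequence $\omega$ to $(i,j)\mapsto\omega(i+j)$ and use Remark 1.

*Period $(0,2)$.* If $(0,1)$ is also a common period, apply Lemma 7.1 to the words $K_k(\cdot,0)$. Otherwise put $w_k(i)=(K_k(i,0),K_k(i,1))$, and let a bar exchange the two components. Since $\bar w_k(i)=(K_k(i,1),K_k(i,2))$, restricting the cover to $[4]\times[2]$ covers all the words $w_k,\bar w_k$. Let $\mathcal X$ be given by Lemma 7.1, and discard the shift orbits containing none of these words.

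We show that $\mathcal X$ is closed under the bar. Each orbit contains a sequence $\omega$ that reads one of the words, say $w$, on $[l]$. Some $\omega'\in\mathcal X$ reads $\bar w$ there. Thus $\bar\omega$ and $\omega'$ agree on $[3]$.

Unless $\mathcal X$ is one orbit of size four, their least periods satisfy $r=r'\le3$ or $r+r'\le4$. In either case $\bar\omega=\omega'$.

If $\mathcal X$ is one orbit of size four, choose $w\ne\bar w$. Then $\omega'=\omega(\cdot+t)$ with $t\not\equiv0\pmod 4$, and $\omega(i+t)=\bar\omega(i)$ for $i=0,1,2$. The cycles of $i\mapsto i+t$ on $\mathbb Z_4$ have even length, so the relation also holds for $i=3$.

Now assign to $(i,j)$ the component $j\bmod2$ of $\omega(i)$, for each $\omega\in\mathcal X$. These functions form a translation-invariant set, and Remark 1 applies. ∎

**Lemma 7.3.** *A family of zero-free $3\times3$ arrays with a cover by four functions on $[4]^2$ has a common period in $\Pi$.*

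*Proof.* Call the placements at $\{0,1\}^2$ *central*. They lie inside $[4]^2$. Hence a central placement agrees, on the whole overlap, with any placement matched by the same function. Call $(1,0),(0,1),(1,\pm1)$ *short*. If an array has no short period, its central placements use all four functions.

*Step 1: each member has a period in $\Pi$.* Suppose $A$ has none. Then it has no short period. Its placement at $(2,0)$ shares a function with a central one, so one of $(2,0),(1,0),(2,-1),(1,-1)$ is a period. Only $(2,-1)$ is possible. The placements at $(2,1),(0,2),(1,2)$ likewise give the periods $(2,1),(-1,2),(1,2)$. These knight moves connect the eight boundary cells. So the boundary is constant and $(2,0)$ is a period, a contradiction.

*Step 2: some member $A$ has neither $(2,0)$ nor $(0,2)$ as a period.* After a reflection, $A(i,j)=w(i+j)$, where $w$ has length five and does not have period two. By the first case in the proof of Lemma 7.2, $w$ extends to a sequence $\omega$ of least period $r\in\{3,4\}$.

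The three subwords of $w$ of length three are distinct. Otherwise $\omega(i+t)=\omega(i)$ for some $t\in\{1,2\}$ and all but at most one residue $i\bmod r$. Following the cycles of $i\mapsto i+t$ gives the equality for every $i$, which contradicts $r\ge3$.

So $A$ has three distinct $2\times2$ blocks, each with equal entries at $(1,0)$ and $(0,1)$. A member without the period $(1,-1)$ would supply a fourth block in which these entries differ. The four functions would then show these four blocks, once each, on every $2\times2$ square of $[4]^2$. Their values at $(1,1)$ would form both the multiset of $(1,0)$-entries and the multiset of $(0,1)$-entries of the blocks. These multisets differ. Hence $(1,-1)$ is a common period.

*Step 3: each member has period $(2,0)$ or $(0,2)$.* If neither is common, some $A$ has only the first of the two and some $A'$ has only the second.

Suppose $A$ has no short period. Then the placement of $A'$ at each central $x'$ agrees with that of $A$ at some central $x$. If $x_1=x_1'$, two adjacent rows of $A'$ inherit the period $(2,0)$. Its first and last rows coincide, so all of $A'$ has this period, which is false. Similarly $x_2\ne x_2'$. Thus $x$ is the corner opposite to $x'$, and the arrays agree at all four diagonal offsets. For $i,i'\in[3]$ with $|i-i'|=1$ we obtain $A(i,0)=A'(i',1)=A(i,2)$, again a contradiction.

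So $A$ has a short period. It is $(1,0)$, since any other, together with $(2,0)$, implies $(0,2)$. By symmetry $A'$ has period $(0,1)$. Write $A(i,j)=w(j)$ and $A'(i,j)=w'(i)$, where $w(0)\ne w(2)$ and $w'(0)\ne w'(2)$. After reflecting the axes, also $w(0)\ne w(1)$ and $w'(0)\ne w'(1)$.

Place $A$ at $(0,0),(0,1)$ and $A'$ at $(0,0),(1,0),(2,0)$. Two placements of the same array disagree at the corner of the later one. The placements of $A$ at $(0,t)$ and $A'$ at $(s,0)$ disagree at $(s,t)$ or $(s,t+1)$. So five functions are needed, a contradiction. ∎

*Proof of Theorem 3.1.* If $l=1$, a representable kernel has at most four values, and we take $\sigma_1=\sigma_2=\mathrm{id}$. If $l=2$ and $m=1$, extend $K$ with periods $(2,0)$ and $(0,2)$.

Let $l\ge3$. Since $N\ge4$, Fact 1 gives a cover by four functions on $[4]^2$. It also covers the family of all $3\times3$ blocks of the channels. By Lemma 7.3 these have a common period $u\in\Pi$. Any two cells differing by $u$ lie in one such block, so $u$ is a period of every channel. Lemma 7.2 completes the proof. ∎

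*Proof of Theorem 3.2.* Take a cover by $q$ functions on $[q]^2$, and fix a channel. Read any $q$ consecutive rows as a word whose letters are columns of height $q$. By Lemma 7.1, this strip extends with horizontal period at most $q$. Since $l\ge2q-1$, the Fine–Wilf theorem makes the extensions of different strips consistent. For the same reason, every $q\times q$ block of an extended strip occurs in the original strip.

The extended array on $\mathbb Z\times[l]$ is therefore still covered. Repeating the argument vertically extends the channel to $\mathbb Z^2$ with no new $q\times q$ blocks.

Let $\mathcal X$ consist of all translates of the extended channels, and let $\pi_t$ count their $t\times t$ blocks. Then $\pi_q\le q$. Either $\pi_1=1$ and we are done, or $\pi_t=\pi_{t+1}$ for some $t<q$. In the second case, all four corner restrictions from blocks of side $t+1$ to blocks of side $t$ are bijections. So the $t\times t$ block at the origin determines a member of $\mathcal X$, and $|\mathcal X|\le q$. Apply Remark 1. ∎

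### 7.3 Kernels with zeros

*Proof of Proposition 4.2.* Consider functions $X_j:\mathbb Z^2\to\{0,1\}$, $j\in[J]$, that satisfy the following for all $z$:

- **(a)** $X_0(z)=X_{J-1}(z)=1$ and $X_T(z)=0$;
- **(b)** $X_{T+i}(z+(1,0))\wedge X_{i-1}(z+(2,0))\Rightarrow X_i(z)$, for $1\le i\le T$;
- **(c)** $X_{T+i}(z-(2i,0))\vee X_{T+i'}(z+u-(2i',0))$, for each rule.

A solution $\tau$ gives such functions. Let $X_{T+i}(z-(2i,0))$ express $\tau(z)\neq i$ for $1\le i\le T$, and let $X_i(z-(2i+1,0))$ express $\tau(z)>i$ for $0\le i\le T$.

Conversely, if $X_{T+i}(z-(2i,0))=1$ for all $1\le i\le T$, then (b) gives $X_i(z-(2i+1,0))=1$ by induction, contradicting $X_T=0$. So we can let $\tau(z)$ be the least $i$ with $X_{T+i}(z-(2i,0))=0$. By (c), this is a solution. It remains to relate (a)–(c) to legal colourings.

**From bits to a colouring.** Let $\varepsilon$ equal $1$ on the rows $y\equiv0,J-1\pmod J$, equal $X_j(z)$ at $P_j(z)$, and vanish elsewhere. Put
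$$\eta(x,y)=F(y)+\varepsilon(x,y)\in[0,\beta],\qquad Y(x,y)=x+\eta(x,y),\qquad c=\lfloor Y/M\rfloor\bmod4 .$$
Along a vector $(x,k)$, $\eta$ changes by at most $b_k$. Along $s^*$ it increases by at most $\Delta$. So along every $s\in S$, the change in $Y$ lies in $[M,3M]$ modulo $4M$, and the colours differ.

Consider a set (E) translated by $p$. If $p$ lies in a row $\equiv J-1$, the definition of $V$ gives $Y(p+v)\equiv Y(p)\pmod{4M}$. Otherwise $F$ rises by at least $30$ in the next row, so the $Y$-values of the two outer points differ by less than $2M$. Modulo $4M$, the other two values lie between them. In neither case is the set rainbow.

For (H) and (R), put $D_k(j)=F(j+k)-F(j)$ for $j\in[J]$. If $0<k<J$, then $D_k$ is positive and strictly increasing for $j<J-k$, and negative and strictly decreasing for $j\ge J-k$. Its values are multiples of $30$. Hence, for $k\not\equiv0\pmod J$,
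$$D_k(j)\ge\min\{D_k(j'),D_k(j'')\}+30\qquad(j'<j<j''),\tag{3}$$
$$D_k(j)\ge D_k(J-1)+30\qquad(j<J-1).\tag{4}$$
At the point $P_j(z)+(x,k)$ we have $Y=z_1M+t$. We call $t=x-1+D_k(j)+\varepsilon$ the *offset* of that point. For fixed $(x,k)$, offsets differ by less than $M/10$.

Translate (H) by $(x,k)$, and let $t,t',t''$ be the offsets of its first, third and fourth points. The $Y$-values are $t$, a number within $1$ of $t+M/2$, $M+t'$ and $2M+t''$. They increase and span less than $3M$. If the set is rainbow, their quotients by $M$, rounded down, are four consecutive integers. Thus $t<hM\le t',t''$ for some integer $h$. By (3), $k\equiv0\pmod J$. Then $x=hM$ and the three values of $\varepsilon$ are $0,1,1$. This violates (b) at $z=(h,k/J)$.

For (R), let $t,t',t''$ be the offsets of the first, second and fourth points. After reducing the $Y$-values modulo $4M$, the same reasoning gives $t,t'<hM\le t''$ for a rainbow translate. By (4), $k\equiv0\pmod J$. Then $x=hM$ and the first two values of $\varepsilon$ vanish, which violates (c). So $c$ is legal.

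**From a colouring to bits.** Let $c$ be legal.

*Step 1: local shape.* Call $p$ a *change* if $c(p-(1,0))\ne c(p)$. Changes exist because $(2M,0)\in S$. Fix one, and identify the points $p+(x,0)$, $-2M\le x<2M$, with $\mathbb Z_{4M}$.

Points of equal colour have circular distance at most $M$, so each colour lies in an arc of $M+1$ points. Four such arcs cover the circle. Their starting points have successive gaps at most $M+1$, and these gaps sum to $4M$. Hence, for some $\theta$, the $t$-th colour lies in $[\theta+tM-3,\theta+(t+1)M+3]$ and fills $[\theta+tM+4,\theta+(t+1)M-4]$. Since $p$ is a change, we may renumber cyclically so that $-4\le\theta\le3$.

Thus there is a bijection $\lambda_p$ of $\mathbb Z_4$ such that the arc $[tM+8,(t+1)M-8]$ has colour $\lambda_p(t)$. Let $|x|,|k|\le20M$. If $p+(x,k)$ has this colour, the definition of $S$ puts $x$ at circular distance less than $M+b_k$ from both ends of that arc. Therefore
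$$c(p+(x,k))=\lambda_p(t)\ \Longrightarrow\ x\in\big(tM-8-b_k,\ (t+1)M+8+b_k\big)+4M\mathbb Z.$$

Say that $p$ has *index* $i$ if $\lambda_p(t)=i+t$ for all $t$. For such $p$, and for $|t|\le10$ and $|k|\le20M$, we obtain:

- **(i)** $c(p+(x,0))=i+t$ if $tM+9\le x\le(t+1)M-9$.
- **(ii)** $c(p+(x,k))=i+t$ if $tM+2\beta\le x\le(t+1)M-2\beta$.
- **(iii)** If $|x-tM|\le6\beta$, then $p'=p+(x,k)$ has colour $i+t-1$ or $i+t$. If $p'$ is a change, it has index $i+t$.

The last assertion follows by applying the displayed implication to $p'+(hM+M/2,0)$ for $-2\le h\le1$.

*Step 2: finding a landmark.* An *$i$-step* is a change of index $i$ and colour $i$. Its left neighbour has colour $i-1$. An *$i$-landmark* is an $i$-step $p$ such that $p+(x,1)$ is an $i$-step for some $0\le x\le4\beta$.

Rename the colours so that some change $p$ has index $0$. By (ii) and (iii), for each $0\le k\le4\beta$ there is a $0$-step $p+(x_k,k)$ with $-2\beta<x_k\le2\beta$. These $4\beta+1$ integers cannot be strictly decreasing. Any $k$ with $x_{k+1}\ge x_k$ gives a $0$-landmark.

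*Step 3: propagation.* Let $p$ be an $i$-landmark. Fix $e\in\{0,1\}$ and put $p_t=p+(tM-e,0)$ for $-1\le t\le3$. Applying (i) at $p$ and at the step in the next row gives
$$c(p_t+(M+10,0))=i+t+1,\qquad c(p_t+(-M-10,1))=i+t-2.$$
By (iii), both $p_t$ and $p_t+v$ have colours in $\{i+t-1,i+t\}$. Since no translate of (E) is rainbow,
$$c(p_t+v)=c(p_t)\qquad(v\in V).\tag{5}$$

Call $p_t$ *high* if its colour is $i+t$. We have $p_t+(\Delta,1)+s^*=p_{t-1}$, so (5) gives $c(p_t)\ne c(p_{t-1})$. Thus $p_t$ is high whenever $p_{t-1}$ is. Also $c(p_3)=c(p_{-1})$ by (5). So either all five points are high or none is. Looking at $p_0$, all are high for $e=0$ and none is for $e=1$.

By (iii) and (5), $p+(tM,0)$ and $p+(tM,0)+v$ are therefore $(i+t)$-steps for $|t|\le1$ and $v\in V$. Taking $v=(\Delta,1)$ shows that $p\pm(M,0)$ are $(i\pm1)$-landmarks. Taking $v=(0,\pm J)$ and $v=(\Delta,1\pm J)$ shows that $p\pm(0,J)$ are $i$-landmarks.

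*Step 4: reading the bits.* After translating $c$, every $P_{J-1}(z)$ is a $z_1$-landmark. By (iii), $P_j(z)$ has colour $z_1-1$ or $z_1$. Set $X_j(z)=0$ in the first case and $X_j(z)=1$ in the second.

Clearly $X_{J-1}=1$. The $z_1$-step $P_{J-1}(z)+(\Delta,1)$ is $P_0(z+(0,1))$, so $X_0=1$. The left neighbour of the $z_1$-step $P_{J-1}(z)+(\beta-F(T),T+1)$ is $P_T(z+(0,1))$, so $X_T=0$. This proves (a).

If (b) failed at $z$, the translate of (H) by $(z_1M,z_2J)$ would have colours $z_1-1,z_1,z_1+1,z_1+2$, the second by (ii). If (c) failed, the corresponding translate of (R) would have the four colours $z_1+\alpha-1,\dots,z_1+\alpha+2$. Both are excluded, so (a)–(c) hold.

Finally, a nonzero period of $c$ has a nonzero multiple in $4M\mathbb Z\times J\mathbb Z$. This gives a common nonzero period of the $X_j$, and hence of $\tau$. ∎

*Proof of Theorem 4.1.* By Fact 2 and Proposition 4.2, a tiling problem with $T$ symbols and $r$ rules reduces to a kernel with $8+T+r$ channels.

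To bound $T$ and $r$, we use the simulation theorem of Durand, Romashchenko and Shen [11, Theorem 1], also proved by Aubrun and Sablik [12]. Let $Z\subseteq\{0,1\}^{\mathbb Z}$ be defined by a recursively enumerable set of forbidden words. The theorem provides a finite set of Wang tiles labelled by bits, such that the labels of every tiling are constant on vertical lines and the resulting sequences are exactly those of $Z$.

Forbid two adjacent maximal runs of different finite lengths. Also forbid a maximal run of length $2^e$ whenever the $e$-th Turing machine halts. Fix a tile set for this $Z$.

Given $e\ge1$, add the rules forbidding equal labels at offset $2^e(1,0)+(1,1)$, whose first coordinate is odd. There are at most $3T^2$ rules in all. A solution exists exactly when some $\omega\in Z$ satisfies $\omega(i+2^e)\ne\omega(i)$ for all $i$. The runs of such a sequence have one finite length $d$, and $2^e$ is an odd multiple of $d$, so $d=2^e$. Hence a solution exists exactly when machine $e$ does not halt. This proves the first statement.

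For the second, use a tile set that tiles the plane but has no tiling with a nonzero period [13]. A type vector with a nonzero period would give a legal colouring with a nonzero period, by the proofs of Facts 1 and 2. This contradicts Proposition 4.2. Repeating channels brings both constructions to the same number $m_0$. ∎
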